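# Quadratic Convergence with Small Working Sets in a Constraint-Reduced Interior-Point Method for Degenerate Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Winternitz, Tits and Absil (J. Optim. Theory Appl., 160(1):127–157, 2014) showed that regularization lets a constraint-reduced interior-point method use rank-deficient working sets. They proved convergence to a solution assuming strict dual feasibility and linearly independent active gradients, and a quadratic rate assuming also a unique solution. We present a different regularized algorithm that needs none of these assumptions. On every solvable linear program with $m$ dual variables and a nonzero dual objective, its iterates converge q-quadratically to a primal-dual solution from any starting point. For a prescribed $\eta\in(0,1]$, the working set holds at most $\lceil(2+\eta)m\rceil$ constraints, however many are active, and it changes only finitely often. When $\eta$ is fixed and two scale parameters are set from bounds on the size of a solution, the iteration count is $O(m)$ times a logarithmic factor that does not involve the number of constraints. The constants are large, and the results are theoretical.

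**Key words:** linear optimization, constraint reduction, degeneracy, regularization, volumetric barrier, quadratic convergence

**AMS Subject Classification:** 90C51; 90C05; 90C06; 65K05

## 1 Introduction

Consider a linear program whose dual has $m$ variables and $n\gg m$ inequality constraints. An interior-point method spends most of its effort on such a problem assembling the normal matrix. Constraint-reduced methods [TAW06, WNTO12] assemble it from a small working set $Q$ of constraints, and consult the other constraints mainly to check feasibility.

The gradients indexed by $Q$ need not span $\mathbb R^m$. Winternitz, Tits and Absil [WTA14] dealt with this by adding a multiple of the identity to the normal matrix. They proved convergence to a solution from a strictly dual-feasible point, provided the active gradients are linearly independent at every feasible point (their Theorem 4.3). They obtained a q-quadratic rate when the limit is the unique dual solution and has independent active gradients (their Theorem 4.6). Linear independence is also assumed in the later extensions to convex quadratic programs and infeasible starts [LT19, LT22]. Park and O'Leary [PO15] and Park [Par16] obtained polynomial complexity and superlinear convergence for constraint-reduced semidefinite optimization, but to our knowledge without a bound on $|Q|$ in terms of $m$.

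Degeneracy also threatens the reduction itself. The selection rule of [WTA14] eventually includes every constraint that is active at the limit, and there may be $n$ of them. Cutting-plane methods do not have this drawback. Vaidya's volumetric method [Vai96] keeps $O(m)$ constraints and needs $O(m)$ iterations per digit of accuracy, and Anstreicher [Ans98] showed that $25m$ constraints suffice; see also [LSW15], and [Mit03] for path-following versions. The rates proved for these methods are linear, and exact solutions are recovered by additional procedures (see, e.g., [DVZ22]). Quadratic convergence on degenerate problems is known for methods that use all constraints [Meh93, YGTZ93]. So are iteration counts of order $\sqrt m$ up to logarithmic factors [LS14].

In this paper we obtain quadratic convergence under arbitrary degeneracy with a working set that may omit most of the active constraints. We assume only that the problem is solvable and that its dual objective is nonzero. The working set never exceeds $\lceil(2+\eta)m\rceil$ constraints, which is $3m$ for $\eta=1$ and $2m+1$ for $\eta=1/m$. The whole primal-dual sequence, slacks included, converges q-quadratically to a solution (Theorem 4.8). If $\eta$ is fixed and bounds $R,R'$ on the size of a dual and a primal solution are supplied, then $O(m\log(mRR'/\mathrm{tol}))$ iterations reduce the objective error to tol (Theorem 4.4). An iteration costs $O(m^3)$ operations and at most two products with $A^T$. If a strictly dual-feasible point exists, a variant produces strictly feasible dual iterates. We know of no earlier method that combines quadratic convergence on all solvable problems with working sets of size $O(m)$.

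Several ingredients are borrowed. The regularization follows [ST96, FO12, WTA14]. The volumetric barrier, the insertion of shifted constraints and the deletion of constraints with small leverage score are due to Vaidya [Vai96], and a regularized version of that barrier is used in [LSW15]. Weights tied to leverage scores are central to [LS14]. Our fast step is the affine-scaling step of [WTA14], adapted to infeasible points as in [Wri97], with Mehrotra's second-order correction [Meh92]. Its analysis uses estimates and a rescaling familiar from the study of weighted central paths [Gül94]. The ingredients we have not found in the literature are the dimension count that limits $|Q|$ (Lemma 4.1) and the proof that the working set stops changing (Lemma 4.5). Our algorithm differs from those of [WTA14], and we do not decide whether they converge without linear independence.

Section 2 fixes notation, and section 3 studies the barrier attached to a working set. The algorithm is stated and analyzed in section 4. Section 5 discusses its limitations.

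## 2 Preliminaries

We study the pair

$$\min\{c^Tx \mid Ax=b,\ x\ge0\},\qquad \max\{b^Ty\mid A^Ty\le c\},\tag{1}$$

where $A\in\mathbb R^{m\times n}$ has columns $a_i$ and $b\ne0$. After discarding zero columns and rescaling the others, we may assume $\|a_i\|=1$. The rank of $A$ is arbitrary. Let $F:=\{y\mid A^Ty\le c\}$ and $F^o:=\{y\mid A^Ty<c\}$.

Since $F^o$ may be empty, we fix $\gamma\ge0$ and define, for $\mu>0$,

$$s_i(y,\mu):=c_i+\gamma\mu-a_i^Ty,\qquad F^o_\mu:=\{y\mid s(y,\mu)>0\}.$$

A subscript $Q$ selects columns or components, and $X,S$ are the diagonal matrices formed from $x,s$. All search directions for the dual variables solve systems with a regularized reduced normal matrix

$$A_QX_QS_Q^{-1}A_Q^T+\delta I.\tag{2}$$

Unmarked norms are Euclidean, $\|h\|_M:=(h^TMh)^{1/2}$, $\mathcal R(M)$ is the range of $M$, and $\mathbf 1$ is the vector of ones. Operation counts refer to exact real arithmetic, including square roots, exponentials and logarithms.

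We use two classical facts. First, a solvable pair (1) has a strictly complementary solution, that is, an optimal pair with $x+c-A^Ty>0$ [Wri97, Theorem 2.4]. Second, images of semialgebraic sets under rational maps are semialgebraic, and a semialgebraic subset of $\mathbb R$ is a finite union of points and intervals [BCR98, Chapter 2]. In particular, a semialgebraic function of $\mu>0$ has constant sign (possibly zero) for all small $\mu$.

## 3 Regularization and weighting of the reduced problem

Fix $\lambda>0$, a point $y^0\in\mathbb R^m$ and a dual solution $y^*$. A *model* consists of a working set $Q$, log-weights $t\in\mathbb R^Q$, offsets $o\in\mathbb R^Q$ with $o\geq0$, and a number $\mu>0$. Its domain is

$$\mathcal D:=\{y\mid \hat s_i(y):=s_i(y,\mu)+o_i>0,\ i\in Q\}.$$

It contains $F^o_\mu$, which is assumed nonempty. Unless stated otherwise, sums run over $Q$. At $v\in\mathcal D$ define

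$$u_i:=\frac{a_i}{\hat s_i(v)},\qquad q_i:=e^{t_i}u_i,\qquad H:=\lambda I+\sum q_iq_i^T,\qquad P_{ij}:=q_i^TH^{-1}q_j .$$

The numbers $\sigma_i:=P_{ii}$ are the *leverage scores*. Let $\underline\sigma$ be the smallest one, with $\underline\sigma:=1$ if $Q=\emptyset$. Every vector $q$ satisfies

$$q=\sum(q_i^TH^{-1}q)\,q_i+\lambda H^{-1}q,\qquad q^TH^{-1}q=\sum(q_i^TH^{-1}q)^2+\lambda\|H^{-1}q\|^2.\tag{3}$$

Hence $\sum_iP_{ij}^2<\sigma_j$ and $0<\sigma_j<1$. Also $P_{ij}^2\le\sigma_i\sigma_j$ and $\sum\sigma_i=m-\lambda\operatorname{tr}H^{-1}<m$. The matrix $P^{(2)}:=(P_{ij}^2)$ is positive semidefinite by Schur's product theorem, and so is $L:=\operatorname{diag}(\sigma)-P^{(2)}$ by diagonal dominance. Both have norm at most one.

The barrier of the model and its gradient are

$$f(v):=\frac{b^T(y^*-v)}{\mu}+\frac\lambda2\|v-y^0\|^2+\frac12\log\det\frac{H}{\lambda},\qquad g=-\frac b\mu+\lambda(v-y^0)+\sum\sigma_iu_i .$$

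The unknown $y^*$ contributes only a constant, which the algorithm never uses. Set

$$G:=\lambda I+\sum\sigma_iu_iu_i^T,\qquad d:=-G^{-1}g,\qquad \zeta_i:=u_i^Td,\qquad \nu:=\|d\|_G .$$

Note that $\mu G$ is the matrix (2) with slacks $\hat s_i$, $x_i=\mu\sigma_i/\hat s_i$ and $\delta=\lambda\mu$. Define the primal estimate $\hat x_i:=\mu\sigma_i(1+\zeta_i)/\hat s_i$ for $i\in Q$, and $\hat x_i:=0$ otherwise. Then $g+Gd=0$ reads

$$A\hat x+\lambda\mu(v+d-y^0)=b.\tag{4}$$

Given $\varepsilon\in(0,\frac12]$, call $v$ *centered* if $\nu\le\varepsilon\sqrt{\underline\sigma}$. In that case $\|\zeta\|_\infty\le\varepsilon$ and $\hat x_Q>0$.

Write $\omega(z):=z-\log(1+z)\ge0$.

**Lemma 3.1.** *Let $v,v+h\in\mathcal D$ and $z_i:=-u_i^Th$, with $u_i,\sigma_i,g$ evaluated at $v$. The quantity $f(v+h)-f(v)-g^Th-\frac\lambda2\|h\|^2$ is at least $\sum\sigma_i\omega(z_i)$. If $\|z\|_\infty\le\frac18$, it is at most $2\sum\sigma_iz_i^2$.*

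*Proof.* Moving to $v+h$ divides $q_i$ by $1+z_i$. By the Cauchy–Binet formula, $\frac12\log\det(\lambda I+\sum e^{2\xi_i}q_iq_i^T)$ is a log-sum-exp function of $\xi$, hence convex. Its gradient at $0$ is $\sigma$. Taking $\xi_i=-\log(1+z_i)$ gives the lower bound. Concavity of $\log\det$ gives the upper bound

$$\sum\sigma_i\Big(\frac{(1+z_i)^{-2}-1}{2}+z_i\Big)=\sum\sigma_iz_i^2\,\frac{3+2z_i}{2(1+z_i)^2},$$

and the last fraction is at most 2 when $|z_i|\le\frac18$. □

Thus $f$ is strongly convex. It tends to infinity at the boundary of $\mathcal D$, so it has a unique minimizer. We denote the minimum value by $U$, and approach the minimizer as follows.

**Procedure Center.** While $\nu>\frac\varepsilon2\sqrt{\underline\sigma}$, replace $v$ by $v+\ell d$, where $\ell:=1/\max\{4,8\|\zeta\|_\infty\}$.

A *certificate* at $v$ is a pair $(\tilde\zeta,\tilde d)$ with

$$-g=\sum\sigma_i\tilde\zeta_iu_i+\lambda\tilde d,\qquad\|\tilde\zeta\|_\infty\le\tfrac12 .$$

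Its *size* is $E:=\sum\sigma_i\tilde\zeta_i^2+\lambda\|\tilde d\|^2$. At a centered point, $(\zeta,d)$ is a certificate of size $\nu^2$.

**Lemma 3.2.** *If there is a certificate of size $E$ at $v$, then $U\ge f(v)-E$. If also $E\le\Gamma\underline\sigma(v)$, then Procedure Center, started at $v$, stops within a number of steps that depends only on $\Gamma$ and $\varepsilon$.*

*Proof.* We have $g^Th=\sum\sigma_i\tilde\zeta_iz_i-\lambda\tilde d^Th$ and

$$\tilde\zeta_iz_i+\omega(z_i)=\omega\big((1+\tilde\zeta_i)(1+z_i)-1\big)-\omega(\tilde\zeta_i).$$

Since $\omega(\tilde\zeta_i)\le\tilde\zeta_i^2$ and $\frac12\|h\|^2-\tilde d^Th\ge-\frac12\|\tilde d\|^2$, Lemma 3.1 yields

$$f(v+h)\ge f(v)-E+\sum\sigma_i\,\omega\big((1+\tilde\zeta_i)(1+z_i)-1\big).$$

This proves the first claim. If $f(v+h)\le f(v)$, each $\omega$-term is at most $\Gamma$, so $K^{-1}\le1+z_i\le K$ for some $K=K(\Gamma)\geq1$. Then $H(v+h)\preceq K^2H(v)$, and therefore $\underline\sigma(v+h)\ge K^{-4}\underline\sigma(v)$.

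A step of the procedure has $\|z\|_\infty\le\frac18$, so it stays in $\mathcal D$. By Lemma 3.1 and $\|\zeta\|_\infty\le\nu/\sqrt{\underline\sigma}$, it decreases $f$ by at least

$$\ell\nu^2-2\ell^2\nu^2\ge\tfrac12\ell\nu^2\ge\min\{\nu^2/8,\ \nu\sqrt{\underline\sigma}/16\}\ge\varepsilon^2\underline\sigma/32 .$$

Hence there are at most $32\Gamma K^4/\varepsilon^2$ steps. □

A superscript $+$ will denote a quantity after a change.

**Lemma 3.3.** *Replace each $q_i$ by $e^{\xi_i}q_i$, where $\|\xi\|\le\frac1{10}$. Then, with absolute constants,*

$$\tfrac12\log\frac{\det H^+}{\det H}=\sigma^T\xi+\xi^TL\xi+O(\|\xi\|^3),\qquad\|\sigma^+-\sigma-2L\xi\|=O(\|\xi\|^2).$$

*Proof.* Let $\bar q_i:=H^{-1/2}q_i$, $\pi_i:=e^{2\xi_i}-1=2\xi_i+2\xi_i^2+O(|\xi_i|^3)$ and $Y:=\sum\pi_i\bar q_i\bar q_i^T$. The Frobenius norm satisfies $\|Y\|_F^2=\pi^TP^{(2)}\pi\le\|\pi\|^2\le\frac1{16}$. The first claim follows from

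$$\tfrac12\log\det(I+Y)=\tfrac12\sigma^T\pi-\tfrac14\pi^TP^{(2)}\pi+O(\|\pi\|^3).$$

Next, $(I+Y)^{-1}=I-Y+Z$ with $\|Z\|_F=O(\|\xi\|^2)$, and

$$\sigma_i^+=(1+\pi_i)\big(\sigma_i-(P^{(2)}\pi)_i+\bar q_i^TZ\bar q_i\big).$$

Since $\sum\bar q_i\bar q_i^T\preceq I$, we have $\sum(\bar q_i^TZ\bar q_i)^2\le\sum\|Z\bar q_i\|^2\le\|Z\|_F^2$. The second claim follows. □

## 4 Proposed Algorithm

### 4.1 Standing assumption and $Q$-selection rule

The same assumption serves for the global and the local analysis.

**Assumption 1.** Problem (1) has an optimal pair $(x^*,y^*)$. If $\gamma=0$ is chosen, then also $F^o\neq\emptyset$.

Thus solvability suffices whenever $\gamma>0$. In either case $F^o_\mu\ne\emptyset$ for all $\mu>0$.

Fix $\eta\in(0,1]$ and let

$$\beta:=\eta/40,\qquad w(t):=\beta\log(1+e^{3t/2}),\qquad\chi(t):=\int_{-\infty}^tw .$$

The value $w(t_i)$ is a target for the score $\sigma_i$, and $\chi(t_i)$ is a price charged for the weight. Elementary estimates give

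$$0<w'\le\tfrac32\min\{\beta,w\},\qquad|w''|\le1,\qquad0<w(t),\chi(t)\le e^{3t/2}.\tag{5}$$

The remaining constants are

$$\tau:=\rho^9,\qquad\kappa:=\tau^3,\qquad\varepsilon:=\kappa^2,$$

where $\rho>0$ depends only on $\eta$ and is small enough for Proposition 4.2 to hold. Call $i\in Q$ *balanced* if $|\sigma_i-w(t_i)|\le\beta\sigma_i$.

When the working set is large, its weights can be changed so that the barrier rises by more than the price, while the gradient is unchanged to first order.

**Lemma 4.1.** *If all $i\in Q$ are balanced and $|Q|\ge(2+\eta)m$, then there is $\xi\in\mathbb R^Q$ with $\|\xi\|=\kappa$ and*

$$\sum(L\xi)_iu_i=0,\qquad\xi^TL\xi\ge\sum\big(\tfrac12w'(t_i)+\beta\sigma_i\big)\xi_i^2,\qquad\sum(\sigma_i-w(t_i))\xi_i\ge0.\tag{6}$$

*Proof.* Let $D$ be diagonal with $D_i:=(1-\beta)\sigma_i-\frac12w'(t_i)$. By (5) and balance, $D_i\ge(\frac14-\frac74\beta)\sigma_i\ge\sigma_i/5$. Hence

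$$\frac{\sigma_i^2}{D_i}=\sigma_i+\frac{\sigma_i}{D_i}\big(\beta\sigma_i+\tfrac12w'(t_i)\big)\le\sigma_i+9\beta .$$

The positive semidefinite matrix $D^{-1/2}P^{(2)}D^{-1/2}$ thus has trace less than $m+9\beta|Q|$, and fewer than that many eigenvalues above one. So $\xi^TP^{(2)}\xi\le\xi^TD\xi$, which is the second condition in (6), holds on a subspace of dimension greater than

$$(1-9\beta)|Q|-m\ge m .$$

The first condition consists of $m$ linear equations, so it has a nonzero solution in this subspace. Scale that solution, and choose its sign to meet the third condition. □

Such a $\xi$ is found in $O(|Q|^3)$ operations by restricting the form $D-P^{(2)}$ to the solution space of the linear equations and diagonalizing it by congruence.

Call $j\notin Q$ *close* at $v$ if $s_j(v,\mu)\le\rho\|a_j\|_{H^{-1}}$. To *add* a close index means to put it in $Q$ with

$$t_j:=3\log\rho,\qquad o_j:=\rho\|a_j\|_{H^{-1}}-s_j(v,\mu),$$

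where $H$ is the matrix before the addition.

**Rule 4.1.** At a centered point $v$, perform the first applicable operation.

- (a) *Drop.* If $\underline\sigma<\tau$, remove from $Q$ an index with smallest score.
- (b) *Tighten.* If some $o_j>0$, replace $o_j$ by $\max\{0,\ o_j-(1-e^{-\kappa})\hat s_j(v)\}$.
- (c) *Balance.* If some $j\in Q$ is not balanced, replace $t_j$ by $t_j+\kappa\operatorname{sign}(\sigma_j-w(t_j))$.
- (d) *Thin.* If $|Q|\ge(2+\eta)m$, replace $t$ by $t+\xi$, with $\xi$ from Lemma 4.1.
- (e) *Add.* If $s_j(v,\mu)\le0$ for some $j$, add one such $j$.

In case (e) we have $o=0$, so $j\notin Q$ and $j$ is close. If no operation applies, we call the iteration *settled*. Then $o=0$, $\underline\sigma\ge\tau$ and $v\in F^o_\mu$.

### 4.2 Algorithm details

At a settled iteration we try to reduce $\mu$. Write $s:=s(v,\mu)$ and $M:=A_Q\hat X_QS_Q^{-1}A_Q^T+\lambda\mu I$. Compute

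$$M\Delta y^a=b-\gamma\mu A_QS_Q^{-1}\hat x_Q,\qquad\psi_i:=\frac{a_i^T\Delta y^a+\gamma\mu}{s_i},\qquad M\Delta y^c=\sum\hat x_i\psi_i(1-\psi_i)a_i .\tag{7}$$

For $\gamma=0$, the first system defines the regularized affine-scaling direction of [WTA14]. The last one is the second-order correction. The *fast step* proposes

$$\theta:=\min\{\tfrac12,\mu/\mu_0\},\qquad\mu^+:=\theta\mu,\qquad v^+:=v+(1-\theta)(\Delta y^a+\Delta y^c),\tag{8}$$

where $\mu_0$ is the initial value of $\mu$. The fallback is a *short step*, which divides $\mu$ by $1+\alpha$, with

$$\alpha:=\kappa\big/\max\{1,\ \|b/\mu\|_{G^{-1}},\ \gamma\mu\|S_Q^{-1}\mathbf 1\|\}.\tag{9}$$

**Algorithm 1: Weighted regularized constraint reduction**

**Input:** $A,b,c$; any $y^0\in\mathbb R^m$.

**Parameters:** $\eta\in(0,1]$, $\lambda>0$, $\gamma\ge0$.

**Step 0:** *Initialization.* Set $\mu:=\mu_0:=\|b\|/\sqrt\lambda$, $Q:=\emptyset$, $v:=y^0+b/(\lambda\mu_0)$ and $(x,y,s):=(0,y^0,c-A^Ty^0)$.

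**Step 1:** *Model update.* If Rule 4.1 applies, perform its operation and go to Step 4.

**Step 2:** *Fast step.* Compute (7)–(8).

- If $v^+\in F^o_{\mu^+}$ and $v^+$ is centered for $\mu^+$, set $(v,\mu):=(v^+,\mu^+)$. Then set $(x,y,s):=(\hat x,v,s(v,\mu))$, evaluated at the new point, and go to Step 1.
- If $v^+\notin F^o_{\mu^+}$, pick one $j$ with $s_j(v^+,\mu^+)\le0$. If $j\notin Q$ and $j$ is close at $v$, add it and go to Step 4.
- In all other cases, go to Step 3.

**Step 3:** *Short step.* Set $(x,y,s):=(\hat x,v,s(v,\mu))$, and then $\mu:=\mu/(1+\alpha)$.

**Step 4:** *Centering.* Run Procedure Center and go to Step 1.

Each entry to Step 1 begins an iteration. We write $Q^k,\mu_k,v^k,(x^k,y^k,s^k)$ for the values at the start of iteration $k=0,1,\dots$. The point $v^k$ is internal, and the output is $(x^k,y^k,s^k)$. Initially $g=0$, so $v^0$ is centered.

### 4.3 Global convergence

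Progress is measured by the following function of the model:

$$W:=U-\sum\chi(t_i)-\tfrac14\rho^4|Q|.$$

Put $\Delta:=\beta\tau\kappa^2/2$, $\underline t:=w^{-1}(\tau/2)-1$ and $\bar t:=w^{-1}(2)+1$.

**Proposition 4.2.** *Suppose Assumption 1 holds and $\rho$ is sufficiently small in terms of $\eta$. Then Algorithm 1 is well defined, all $t_i$ lie in $[\underline t,\bar t\,]$, and the number of steps in each call to Procedure Center is bounded in terms of $\eta$ and $\rho$. Moreover:*

1. *A tightening that makes the offset zero does not decrease $W$. Every other iteration that leaves $\mu$ unchanged increases $W$ by at least $\Delta$.*
2. *An iteration that reduces $\mu$ to $\mu^+$ decreases $W$ by at most $1+2\gamma\|x^*\|_1\log(\mu/\mu^+)$.*

*Proof.* In this proof, implied constants depend only on $\eta$, and not on $\rho$. We argue by induction, starting each iteration at a centered point $v$.

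A log-weight changes by at most $\kappa$. It increases only when $w(t_i)\le2$, and decreases only when $w(t_i)\ge\tau/2$. A new log-weight has $w(t_j)=\beta\log(1+\rho^{9/2})\in[\tau,2]$. Hence $t_i\in[\underline t,\bar t\,]$, and (5) gives

$$\rho^6/5\le e^{t_i}\le e^{\bar t}=O(1).\tag{10}$$

For each operation other than a fast step, we construct a certificate of size $E$ for the new model at the same point $v$. Since $f(v)\ge U$, Lemma 3.2 then gives

$$U^+-U\ge f^+(v)-f(v)-E.\tag{11}$$

*Drop.* Let $j$ be removed, so that $\sigma_j=\underline\sigma<\tau$. The rank-one update formulas give

$$f^+(v)-f(v)=\tfrac12\log(1-\sigma_j),\qquad\sigma_i^+=\sigma_i+\frac{P_{ij}^2}{1-\sigma_j}.$$

By (3), $(1-\sigma_j)q_j=\sum_{i\ne j}P_{ij}q_i+\lambda H^{-1}q_j$. Use this to eliminate $u_j$ from

$$-g^+=\sum_{i\ne j}(\sigma_i\zeta_i+\sigma_i-\sigma_i^+)u_i+\sigma_j(1+\zeta_j)u_j+\lambda d .$$

With $\phi:=\sigma_j(1+\zeta_j)e^{-t_j}/(1-\sigma_j)=O(\sigma_j\rho^{-6})$, the resulting coefficients are

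$$\sigma_i^+\tilde\zeta_i=\sigma_i\zeta_i-\frac{P_{ij}^2}{1-\sigma_j}+\phi e^{t_i}P_{ij},\qquad\tilde d=d+\phi H^{-1}q_j .$$

Now $\sigma_i^+\ge\sigma_i\ge\sigma_j$ and $P_{ij}^2\le\sigma_i\sigma_j\le\sigma_i^2$. Together with (3) and (10), this yields

$$\|\tilde\zeta\|_\infty=O(\varepsilon+\sigma_j+\phi)=O(\rho^3),\qquad E=O(\nu^2+\sigma_j^2+\phi^2)=O(\sigma_j\rho^{-3}).$$

So $E=O(\rho^6)$ and $W^+-W\ge\frac14\rho^4-O(\rho^6)\ge\Delta$. As $\underline\sigma^+\ge\sigma_j$, Lemma 3.2 bounds the number of centering steps, with $\Gamma=O(\rho^{-3})$.

In the remaining cases $\underline\sigma\ge\tau$. Whenever Procedure Center is called, we shall have $\underline\sigma^+\ge\tau/2$ and $E\le1$, so Lemma 3.2 applies with $\Gamma=2/\tau$.

*Add.* In Step 1 as in Step 2, all old indices are balanced. By (5), $w(t)e^{-2t}$ is decreasing. Hence $\sigma_ie^{-2t_i}\ge\frac12w(t_i)e^{-2t_i}\ge e^{-2\bar t}$, that is, $e^{t_i}=O(\sqrt{\sigma_i})$.

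The new vector $q_j$ satisfies $q_j^TH^{-1}q_j=\rho^4$. With $P_{ij}:=q_i^TH^{-1}q_j$, we have $P_{ij}^2\le\rho^4\sigma_i$ and

$$f^+(v)-f(v)=\tfrac12\log(1+\rho^4),\qquad\sigma_j^+=\frac{\rho^4}{1+\rho^4},\qquad\sigma_i^+=\sigma_i-\frac{P_{ij}^2}{1+\rho^4}\ge\frac{\sigma_i}2 .$$

The new term in the gradient is $\sigma_j^+u_j=\phi q_j$, where now $\phi:=\rho/(1+\rho^4)$. Expanding $q_j$ by (3) gives $\tilde\zeta_j=0$ and

$$\sigma_i^+\tilde\zeta_i=\sigma_i\zeta_i+\frac{P_{ij}^2}{1+\rho^4}-\phi e^{t_i}P_{ij},\qquad\tilde d=d-\phi H^{-1}q_j .$$

Therefore $\|\tilde\zeta\|_\infty=O(\rho^3)$ and $E=O(\varepsilon^2+\rho^8+\phi^2\rho^4)=O(\rho^6)$. Since $\chi(t_j)\le\rho^{9/2}$, we obtain $W^+-W\ge\frac14\rho^4-O(\rho^{9/2})\ge\Delta$.

*A common certificate for tightening, balancing, thinning and short steps.* Each of these replaces $q_i$ by $e^{\xi_i}q_i$ with $\|\xi\|\le2\kappa$. For a short step this follows from (9), which also keeps $v$ in the domain. In balancing and thinning, $u_i^+=u_i$. In the other two cases, $u_i^+=e^{\xi_i}u_i$ with $\xi\ge0$. Lemma 3.3 gives $\|\sigma^+-\sigma\|=O(\kappa)$, so $\sigma_i^+\ge\sigma_i/2$.

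A short step also adds $\alpha b/\mu$ to $-g$. By (9), this term equals $Gh=\sum\sigma_i(u_i^Th)u_i+\lambda h$ with $\|h\|_G\le\kappa$. Taking $h=0$ in the other cases, we always have

$$-g^+=\sum(\sigma_i\zeta_i+\pi_i)u_i+\lambda(d+h),\qquad\|\pi\|+\sqrt\lambda\|h\|=O(\kappa).$$

This is a certificate with $\|\tilde\zeta\|_\infty=O(\kappa/\tau)$ and $E=O(\kappa^2/\tau)$.

For thinning, the first condition in (6) allows the choice $\pi=\sigma+2L\xi-\sigma^+$. By Lemma 3.3 its norm is $O(\kappa^2)$. Since $\nu\le\kappa^2$, in that case $E=O(\kappa^4/\tau)$.

*Tighten.* The domain shrinks and $f$ increases pointwise, so $W^+\ge W$. If the offset stays positive, then $\xi_j=\kappa$. In that case (11) and Lemma 3.3 give $W^+-W\ge\tau\kappa-O(\kappa^2/\tau)\ge\Delta$, because $\kappa=\tau^3$.

*Balance.* By (11), Lemma 3.3 and Taylor's formula for $\chi$,

$$W^+-W\ge\kappa|\sigma_j-w(t_j)|-O(\kappa^2/\tau)\ge\beta\tau\kappa-O(\kappa^2/\tau)\ge\Delta .$$

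*Thin.* In the same way, using (6),

$$\begin{aligned}W^+-W&\ge\sum(\sigma_i-w(t_i))\xi_i+\xi^TL\xi-\tfrac12\sum w'(t_i)\xi_i^2-O(\kappa^3+\kappa^4/\tau)\\&\ge\beta\tau\kappa^2-O(\tau^3\kappa^2)\ge\Delta .\end{aligned}$$

*Reduction of $\mu$.* For any $\mu'>0$ and $v'\in F^o_{\mu'}$,

$$b^T(y^*-v')=(x^*)^T(c-A^Tv')\ge-\gamma\mu'\|x^*\|_1.\tag{12}$$

Take $(v',\mu')=(v,\mu)$ for a short step and $(v^+,\mu^+)$ for a fast step. In both cases $v'$ lies in both domains, and the new model has a certificate of size at most one at $v'$. Reducing $\mu$ does not decrease the determinant term. Hence

$$U^+\ge f^+(v')-1\ge U-1-\gamma\|x^*\|_1\,\mu'\Big(\frac1{\mu^+}-\frac1\mu\Big).$$

The product $\mu'(1/\mu^+-1/\mu)$ equals $\alpha$ or $1-\theta$, and is at most $2\log(\mu/\mu^+)$. □

To state the iteration bound, choose a ball contained in $F$, with center $y^c$ and radius $r\ge0$, such that $r+\gamma>0$. If $\gamma>0$, one may take $y^c=y^*$ and $r=0$. Let

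$$R\ge\max\{\|y^*-y^0\|,\|y^c-y^0\|\},\qquad\Lambda:=m+\lambda R^2+\gamma\|x^*\|_1 .$$

**Lemma 4.3.** *Suppose Assumption 1 holds, $o=0$, and $v\in F^o_\mu$ is centered. Every $y$ with $A_Q^Ty\le c_Q$ satisfies*

$$\frac{b^T(y-v)}\mu+\gamma\|\hat x\|_1+\frac\lambda2\|v+d-y^0\|^2\le2m+\lambda\|y-y^0\|^2.\tag{13}$$

*In particular,*

$$|b^T(y^*-v)|\le2\Lambda\mu,\qquad\gamma\|\hat x\|_1\le2\Lambda,\qquad\lambda\|v+d-y^0\|^2\le4\Lambda.\tag{14}$$

*Proof.* Let $h:=v+d-y^0$ and $h':=y+d-y^0$. By (4),

$$b^T(y-v)=\hat x^Ts(v,\mu)-\hat x^Ts(y,\mu)+\lambda\mu\,h^T(h'-h).$$

Here $\hat x^Ts(v,\mu)\le\frac32m\mu$ and $\hat x^Ts(y,\mu)\ge\gamma\mu\|\hat x\|_1$. Also

$$h^T(h'-h)\le\tfrac12\|h'\|^2-\tfrac12\|h\|^2\le\|y-y^0\|^2+\|d\|^2-\tfrac12\|h\|^2,$$

and $\lambda\|d\|^2\le\frac14$. This proves (13). Taking $y=y^*$ and using (12) gives (14). □

**Theorem 4.4.** *Suppose Assumption 1 holds. There is a constant $C$, depending only on $\eta$, such that the following hold for all $k$.*

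1. *$|Q^k|\le\lceil(2+\eta)m\rceil$. Iteration $k$ costs at most $Cm^3$ operations and two evaluations of the full slack vector.*
2. *We have*
$$k\le C\left[\Lambda\Big(1+\log\frac{\mu_0}{\mu_k}\Big)+m\log\Big(1+\frac1{\lambda(r+\gamma\mu_0)^2}\Big)\right].\tag{15}$$
*In particular, $\mu_k\to0$.*
3. *If $\mu_k<\mu_0$, then $x^k\ge0$, $s^k>0$, and*
$$(x^k)^Ts^k\le3m\mu_k,\qquad|b^T(y^*-y^k)|\le4\Lambda\mu_k,$$
$$\|Ax^k-b\|\le4\sqrt{\lambda\Lambda}\,\mu_k,\qquad\|A^Ty^k+s^k-c\|_\infty\le2\gamma\mu_k .$$

*If $\lambda=R^{-2}$ and $\gamma=1/R'$, with positive $R\ge\|y^*-y^0\|$ and $R'\ge\|x^*\|_1$, then $\Lambda\le m+2$ and $k=O(m\log(2RR'/\mu_k))$, with a constant depending only on $\eta$.*

*Proof.* An index is added only when $|Q|<(2+\eta)m$. With Proposition 4.2, this proves the first claim. If $\mu_k<\mu_0$, the output was recorded at a centered point of $F^o_\mu$, with $o=0$ and $\mu\le2\mu_k$. The third claim therefore follows from (4), (14) and the definition of $\hat x$.

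For (15), we first count the reductions of $\mu$. At a settled iteration, (4), (14) and the Cauchy–Schwarz inequality give

$$\|b/\mu\|_{G^{-1}}^2\le\sum\sigma_i(1+\zeta_i)^2+\lambda\|v+d-y^0\|^2\le9\Lambda .$$

Also $\gamma\mu\|S_Q^{-1}\mathbf 1\|\le2\gamma\|\hat x\|_1/\tau\le4\Lambda/\tau$. Hence $\alpha\ge\kappa\tau/(4\Lambda)$. A fast step at least halves $\mu$. So the number $J$ of reductions before iteration $k$ is $O(\Lambda\log(\mu_0/\mu_k))$.

Next we bound $W$. Initially,

$$W_0=b^T(y^*-y^0)/\mu_0-\tfrac12\ge-\sqrt\lambda R-\tfrac12\ge-\Lambda .$$

At iteration $k$, evaluate $f$ at $y^*+(\mu_k/\mu_0)(y^c-y^*)$. The first two terms of $f$ sum to at most $2\sqrt\lambda R+\frac12\lambda R^2\le2\Lambda$. Every slack is at least $(\mu_k/\mu_0)(r+\gamma\mu_0)$. Using $|Q^k|\le3m$ and $\det H\le(\operatorname{tr}H/m)^m$, we get

$$W_k\le2\Lambda+\frac m2\log\Big(1+\frac{3e^{2\bar t}\mu_0^2}{\lambda(r+\gamma\mu_0)^2\mu_k^2}\Big).$$

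Tightenings that make an offset zero are no more numerous than additions. Proposition 4.2 thus yields

$$k\le J+\frac2\Delta\Big(W_k-W_0+J+2\gamma\|x^*\|_1\log\frac{\mu_0}{\mu_k}\Big),$$

which implies (15).

For the final statement take $y^c=y^*$ and $r=0$. Then $\mu_0=\|b\|R$ and $\lambda(\gamma\mu_0)^2=(\|b\|/R')^2$. Since $\|b\|\le\|x^*\|_1\le R'$, substitution in (15) gives the result. □

When $\gamma=0$, the third claim shows that $y^k$ is strictly feasible from the first reduction of $\mu$ onward. If $y^0\in F^o$, it is so for all $k$.

### 4.4 Quadratic local convergence

The working set need not contain the active set, so identification of the active constraints cannot be used to show that it stabilizes. Nor does the preceding count suffice, because the upper bound on $W$ grows as $\mu\to0$. Instead we compare different models at the same value of $\mu$.

**Lemma 4.5.** *Suppose Assumption 1 holds. Then all but finitely many iterations reduce $\mu$. In particular, $Q$ and $t$ are eventually constant.*

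*Proof.* For a model with $o=0$, write $W(Z,\mu)$, where $Z=(Q,t)$. Changing $t$ to $t'$ changes $\frac12\log\det H$ by at most $m\|t-t'\|_\infty$ at every point. Thus $W$ is Lipschitz in $t\in[\underline t,\bar t\,]^Q$, uniformly in $\mu$. We can therefore round every possible $Z$ to an element $[Z]$ of a finite set $\mathcal Z$ so that

$$|W(Z,\mu)-W([Z],\mu)|\le\Delta/3\qquad\text{for all }\mu>0 .$$

Fix $Z\in\mathcal Z$. The minimizer $v_Z(\mu)$ of $f$ is smooth, by strong convexity and the implicit function theorem. Its graph is defined by $s_Q(v,\mu)>0$ and the rational equations $g=0$, so it is semialgebraic. Since $\partial_\mu f$ is rational in $(v,\mu)$, the derivative

$$\frac{d}{d\mu}W(Z,\mu)=\partial_\mu f(v_Z(\mu),\mu)$$

is semialgebraic too. For $Z,Z'\in\mathcal Z$, the difference $W(Z,\mu)-W(Z',\mu)$ is therefore strictly monotone or constant for small $\mu$. It has constant sign on a possibly smaller interval. Hence $W(\cdot,\mu)$ orders $\mathcal Z$ in the same way for all $\mu$ below some $\bar\mu>0$.

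Consider the iterations that start with $o=0$ and $\mu<\bar\mu$. There are infinitely many, because $\mu_k\to0$. Let $k<k'$ be consecutive ones. If iteration $k$ reduces $\mu$, then $k'=k+1$ and $Z$ is unchanged. Otherwise $\mu_{k'}=\mu_k$, and Proposition 4.2 gives $W_{k'}\ge W_k+\Delta$. In that case $[Z]$ moves strictly upward in the fixed order. This can happen only finitely often. □

From now on $k$ is large, so every iteration is settled and $Q,t$ are fixed. We omit $k$ where possible and write $s=s(v,\mu)$. The symbols $O$ and $\Theta$ refer to $k\to\infty$, with constants that may depend on the problem and on the run.

By (13) and (14), every $y$ with $A_Q^Ty\le c_Q$ satisfies $b^Ty\le b^Ty^*+O(\mu)$. So the reduced problem $\max\{b^Ty\mid A_Q^Ty\le c_Q\}$ is solved by $y^*$. Let $(\bar x,\bar y)$ be a strictly complementary pair for it, with $\bar x$ extended by zeros, and put $\bar s:=c-A^T\bar y$. We do not assume $\bar y\in F$. Partition $Q$ into

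$$B:=\{i\in Q\mid\bar x_i>0\},\qquad N:=\{i\in Q\mid\bar s_i>0\}.$$

Since $b=A_B\bar x_B\ne0$, the set $B$ is nonempty. Let $\Pi$ be the orthogonal projector onto $\mathcal R(A_B)$.

**Lemma 4.6.** *Suppose Assumption 1 holds. Then $v$ is bounded, and*

$$s_i=\Theta(\mu),\ \ \hat x_i=\Theta(1)\quad(i\in B),\qquad s_i=\Theta(1),\ \ \hat x_i=\Theta(\mu)\quad(i\in N).$$

*Proof.* By (14) and (4), $v$ is bounded and $A\hat x-b=O(\mu)$. If $\gamma>0$, then $\hat x$ is bounded by (14). If $\gamma=0$, it is bounded because $y^c\in F^o$ and

$$\hat x^T(c-A^Ty^c)=\hat x^Ts+(A\hat x)^T(v-y^c)=O(1).$$

Consequently

$$\hat x^Ts-\hat x^T\bar s-\bar x^Ts=(\hat x-\bar x)^T(s-\bar s)=(A\hat x-b)^T(\bar y-v)+\gamma\mu\mathbf 1^T(\hat x-\bar x)=O(\mu).$$

For $i\in Q$ we have $\tau\mu/2\le\hat x_is_i\le2\mu$. It follows that $\hat x_N=O(\mu)$ and $s_B=O(\mu)$. The remaining estimates follow from the bounds on these products and from boundedness of $\hat x$ and $s$. □

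**Lemma 4.7.** *Suppose Assumption 1 holds. The point proposed in (8) satisfies*

$$v^+-v=O(\mu),\qquad\Pi(v^+-\bar y)=\theta\,\Pi(v-\bar y)+O(\mu^3).$$

*Proof.* Let $M_B:=A_B\hat X_BS_B^{-1}A_B^T$, with pseudo-inverse $M_B^\dagger$. Lemma 4.6 gives $M_B^\dagger=O(\mu)$ and $M-M_B=O(\mu)$, and the regularization gives $M^{-1}=O(1/\mu)$. For $b_1\in\mathcal R(A_B)$,

$$M^{-1}b_1=M_B^\dagger b_1-M^{-1}(M-M_B)M_B^\dagger b_1 .$$

Since $M_B^\dagger M_B=\Pi$, the solution of $M\Delta y=b_1+b_2$, for arbitrary $b_2$, satisfies

$$\|\Delta y\|=O(\mu\|b_1\|+\|b_2\|/\mu),\qquad\Pi\Delta y=M_B^\dagger b_1+O(\mu\|b_2\|+\mu^2\|\Delta y\|).\tag{16}$$

Put $h:=\Pi(\bar y-v)$, so that $A_B^Th=s_B-\gamma\mu\mathbf 1$. In the first system of (7), take

$$b_1=b-\gamma\mu A_BS_B^{-1}\hat x_B=O(1),\qquad b_2=O(\mu^2).$$

Because $A_B\hat x_B=b+O(\mu)$, we have $M_Bh=b_1+O(\mu)$. Then (16) gives $\Delta y^a=O(\mu)$ and $\Pi\Delta y^a=h+O(\mu^2)$. Therefore

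$$1-\psi_i=a_i^T(h-\Delta y^a)/s_i=O(\mu)\quad(i\in B),\qquad\psi_i=O(\mu)\quad(i\in N).$$

In the last system of (7) we may thus take

$$b_1=\sum_{i\in B}\hat x_i(1-\psi_i)a_i=M_B(h-\Delta y^a)=O(\mu),\qquad b_2=O(\mu^2).$$

Now (16) gives $\Delta y^c=O(\mu)$ and $\Pi(\Delta y^a+\Delta y^c)=h+O(\mu^3)$. Substitution in (8) completes the proof. □

**Theorem 4.8.** *Suppose Assumption 1 holds, and let $y^0$, $\lambda>0$ and $\eta\in(0,1]$ be arbitrary. For all large $k$, iteration $k$ is a fast step and $\mu_{k+1}=\mu_k^2/\mu_0$. The sequence $\{(x^k,y^k,s^k)\}$ converges q-quadratically to a primal-dual solution of (1) and its slack vector. If $\gamma=0$, then $\{(x^k,y^k)\}$ also converges q-quadratically.*

*Proof.* We first rescale so that all quantities remain smooth at $\mu=0$. Let

$$T_\mu:=\mu\Pi+(I-\Pi),\qquad v=\bar y+T_\mu p .$$

For $i\in B$ we have $s_i=\mu(\gamma-a_i^Tp)$. Define the open set

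$$\Omega:=\{(p,\mu)\in\mathbb R^m\times\mathbb R\mid\gamma-a_i^Tp>0\ (i\in B),\ \ s_i(\bar y+T_\mu p,\mu)>0\ (i\in N)\}.$$

The vectors $\hat u_i:=T_\mu u_i$ extend smoothly to $\Omega$, since $\hat u_i=a_i/(\gamma-a_i^Tp)$ for $i\in B$. So does

$$\hat H:=T_\mu HT_\mu=\lambda T_\mu^2+\sum e^{2t_i}\hat u_i\hat u_i^T .$$

This matrix is positive definite throughout $\Omega$, because $T_\mu^2\succeq I-\Pi$ and the $\hat u_i$ with $i\in B$ span $\mathcal R(A_B)$. Hence the scores $\sigma_i=e^{2t_i}\hat u_i^T\hat H^{-1}\hat u_i$ are smooth, and positive for $i\in B$. By the same argument, $\hat G:=T_\mu GT_\mu$ is smooth and positive definite. As $T_\mu b=\mu b$, the vector

$$\hat g:=T_\mu g=-b+\lambda T_\mu(v-y^0)+\sum\sigma_i\hat u_i$$

is smooth as well. It follows that $\zeta_i=-\hat u_i^T\hat G^{-1}\hat g$, $\hat x$ and $\nu=\|\hat G^{-1/2}\hat g\|$ are locally Lipschitz on $\Omega$.

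By Lemma 4.6, $A_B^Tp$ and $(I-\Pi)p$ are bounded, and the quantities defining $\Omega$ stay away from zero. So the points $(p^k,\mu_k)$ have compact closure in $\Omega$, and $\underline\sigma\ge\tau$ on that closure. On a compact neighborhood of it, $\hat H$ is bounded, and $\hat x$ and $\nu/\sqrt{\underline\sigma}$ are Lipschitz.

For large $k$ we have $\theta=\mu/\mu_0$. Write $v^+=\bar y+T_{\mu^+}p^+$. Lemma 4.7 gives

$$p^+=p+O(\mu).\tag{17}$$

Thus $(p^+,\mu^+)$ lies in that neighborhood. In particular $s_Q(v^+,\mu^+)>0$, and the proposed step changes $\hat x$ and $\nu/\sqrt{\underline\sigma}$ by $O(\mu)$.

*The proposed point eventually lies in $F^o_{\mu^+}$.* Otherwise Step 2 picks some $j\notin Q$ with $s_j(v^+,\mu^+)\le0<s_j(v,\mu)$. We show that $j$ is close if $k$ is large. It would then be added, contrary to Lemma 4.5. Since $\hat H$ is bounded, $\|a_j\|_{H^{-1}}=\|T_\mu a_j\|_{\hat H^{-1}}$ is at least a positive constant times $\|T_\mu a_j\|$. There are two cases.

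- If $a_j\notin\mathcal R(A_B)$, then $\|T_\mu a_j\|\ge\|(I-\Pi)a_j\|>0$, whereas $s_j(v,\mu)\le s_j(v,\mu)-s_j(v^+,\mu^+)=O(\mu)$.
- If $a_j\in\mathcal R(A_B)$, then $\|T_\mu a_j\|=\mu$ and
$$\bar s_j+\mu^+(\gamma-a_j^Tp^+)\le0<\bar s_j+\mu(\gamma-a_j^Tp).$$
For large $k$ this forces $\bar s_j=0$. Then $\gamma\le a_j^Tp^+$, and (17) gives $s_j(v,\mu)\le\mu\,a_j^T(p^+-p)=O(\mu^2)$.

In both cases $s_j(v,\mu)/\|a_j\|_{H^{-1}}=O(\mu)$. There are finitely many indices $j$, so the claim follows.

*The proposed point is eventually centered.* Suppose a short step occurs at a large iteration $k$. Procedure Center then ensures $\nu/\sqrt{\underline\sigma}\le\varepsilon/2$ at $v^{k+1}$. Each fast step at least halves $\mu$. Along any ensuing run of fast steps, including the next proposal, this ratio therefore changes by a total of $O(\mu_{k+1})$. For large $k$ this is less than $\varepsilon/2$. By induction, all later proposals are accepted. Hence only finitely many short steps occur, and eventually $\mu_{k+1}=\mu_k^2/\mu_0$.

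*Rate.* Let $z^k:=(x^k,y^k,s^k)$. For large $k$, $z^k$ is the triple $(\hat x,v,s)$ at $(v^k,\mu_k)$. We have shown that $\|z^{k+1}-z^k\|=O(\mu_k)$. So $z^k$ converges to some $z^\infty$, with $\|z^k-z^\infty\|=O(\mu_k)$. By Theorem 4.4, the limit satisfies the optimality conditions of (1).

For $i\in B$, Lemma 4.6 gives $s_i^k=\Theta(\mu_k)$ and $s_i^\infty=0$. Hence $\|z^k-z^\infty\|=\Theta(\mu_k)$, and

$$\|z^{k+1}-z^\infty\|=O(\mu_k^2)=O(\|z^k-z^\infty\|^2).$$

If $\gamma=0$, then $s_i^k=a_i^T(y^\infty-y^k)$ for $i\in B$, so the same estimates hold for $(x^k,y^k)$. □

**Remark 1.** For this family of barriers, the factor 2 in the size of $Q$ cannot be lowered. Let $m\ge2$, and maximize $y_1$ subject to $(y_1\pm y_i)/\sqrt2\le0$ for $i=2,\dots,m$. Choose $|y_i^0|\ge1/\sqrt\lambda$ for all $i$. Consider centered points $v\in F^o_\mu$ with $o=0$, $\underline\sigma\ge\tau$ and $\mu\to0$. By (14), $v=O(\mu)$, so $\hat x_Q$ is bounded away from zero. By (4), $(A\hat x)_i$ is nonzero and $O(\mu)$ for each $i\ge2$. Both constraints involving $y_i$ must then belong to $Q$, so $|Q|=2m-2$.

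## 5 Concluding Remarks

We have shown that the global and quadratic convergence properties proved in [WTA14] can be attained by a regularized constraint-reduced method without linear independence, uniqueness, strict feasibility, or a bound on the number of active constraints. Working sets of size $2m+1$ suffice for this. With $\lceil(2+\eta)m\rceil$ constraints and fixed $\eta$, the same method obeys an explicit iteration bound that does not involve $n$.

The results have three limitations. First, the constants in Proposition 4.2 are far too conservative for computation, and we report no numerical tests. Second, convergence holds for all values of $\lambda$ and $\gamma$ allowed by Assumption 1, but the bound $O(m\log(2RR'/\mu_k))$ requires setting them from bounds on a solution. Third, Lemma 4.5 is not quantitative, so we have no estimate of when the quadratic phase begins.
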